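# Free Leftovers Theorems for Fixed Comparative Metrics, with a Win Margin of Optimal Order on Permutation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Free Leftovers theorem of Corne and Knowles says that, over a permutation space, each deterministic non-revisiting algorithm outperforms some companion under some comparative metric. That metric is built for the pair, and the advantage may be minute. We obtain leftovers under metrics fixed in advance. Suppose that algorithms evaluate $m$ of the $n$ points of a permutation problem, where $2\le m\le n-2$, and that the one finding the better best value wins. Then every algorithm outperforms a companion by a net fraction of at least $q/24$ of all problems, where $q=(n-m)(n-m-1)/(n(n-1))$, and no margin exceeds $q$. If $d$ is the largest number of mutually non-dominated fitnesses and $d+2\le m\le n-2$, every algorithm also has leftovers under coverage, dominance, and the count of hypervolume wins. For $m>d$ we classify the metrics that depend only on non-dominated fronts: No Free Lunch holds exactly for differences of absolute metrics. The classification covers permutation spaces and, when $n\ge 3m$, the space of all problems and the spaces with a given Pareto front. Finally, on a permutation space with $m\ge4$, each algorithm outperforms a proportion at least $1-8/n$ of all algorithms under one metric chosen for it.

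## 1 Introduction

The No Free Lunch (NFL) theorems [12, 8] state that all non-revisiting black-box algorithms produce the same distribution of results over a set of problems closed under permutation. They do not say how the results of two algorithms are paired on individual problems. Much experimental practice depends on that pairing. We count the problems on which one optimiser beats another, or measure how much of one front is covered by another.

Corne and Knowles [1] showed that such comparisons can escape NFL. By their Free Leftovers theorem, for every algorithm $a$ there are an algorithm $b$ and an antisymmetric metric under which $a$ outperforms $b$ over a permutation space. The metric in their proof is nonzero on just one pair of samples, selected after $a$ and $b$ are known. With $n$ points and $m$ evaluations, its mean is at most $(n-m)!/n!$. They left open which metrics give rise to such an asymmetry, and what proportion of algorithms a given algorithm can outperform.

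In this paper we strengthen the theorem in four ways. Algorithms are deterministic throughout, and $d$ is the largest number of mutually non-dominated fitnesses.

- **Which metrics.** For $m>d$, a metric based on fronts obeys NFL if and only if it is a difference of absolute metrics. This holds on permutation spaces and on the other 'rich' spaces defined in section 3. It can fail at $m=d$ (Theorem 1).
- **One metric for every algorithm.** With one objective, a rich space and $m\ge3$, each remaining front metric gives leftovers to every algorithm. With several objectives, coverage, dominance and hypervolume wins do so on permutation spaces when $d+2\le m\le n-2$ (Theorem 2).
- **How much.** For wins and losses on the best value found, we determine the guaranteed margin on permutation spaces within a factor of 24 for $2\le m\le n-2$. The margin is bounded away from zero when $m/n$ is bounded away from 1 (Theorem 3).
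- **How many companions.** On permutation spaces with $m\ge4$, a metric depending only on $a$ lets $a$ outperform all but a proportion $8/n$ of algorithms (Theorem 4).

Section 2 reviews earlier work, and section 3 gives notation and two lemmas. Sections 4 to 7 prove the theorems in turn, and section 8 concludes.

## 2 About NFL and Comparative Performance

Two strands of earlier work are relevant. The first concerns NFL itself. Wolpert and Macready [12] showed by example that two algorithms can differ head to head, calling this a minimax distinction. Schumacher, Vose and Whitley [8] identified closure under permutation as the condition for NFL, and Service [9] generalised this to objective spaces that are not totally ordered. Köppen [6] separated multiobjective algorithms by a tournament form of performance, and Corne and Knowles [2] did so through bounded archives. Zitzler et al. [14] showed that binary quality indicators can express more than unary ones.

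The closest result to ours remains that of [1]. McDermott's review [7] records comparative metrics as an exception to NFL, and Wolpert [11] lists head-to-head behaviour as a topic for future research. We know of no earlier classification of these metrics, and of no earlier margin guaranteed to every algorithm under a fixed one.

The second strand concerns contests between searchers. In the ranking duel of Immorlica et al. [4], a fixed search order is nearly always beaten to a uniformly placed target by its cyclic shift. The boxes puzzle discussed by Stinson [10] is a related race with two prizes. Those examples compare discovery times for fixed orders. We compare final quality, and allow arbitrary adaptive algorithms.

We borrow some standard devices. One is Möbius inversion. Another is the removal of the additive part of a pairwise comparison, familiar from ranking theory [5]. The random threshold in section 6 is in the spirit of Cover's strategy for guessing the larger of two numbers (see [3]).

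## 3 Preliminaries and Notation

The search space $X$ has $n$ points. The fitnesses, or *values*, form a finite set $Y$ of vectors, ordered coordinatewise, and we maximise. The largest size of a set of pairwise incomparable values is $d$, so $d=1$ for a single objective.

Let $F$ be a nonempty set of problems $f:X\to Y$ that is closed under permutation of $X$ (c.u.p.). When $|Y|=n$, the *permutation space* $\Pi$ is the set of all bijections. Probabilities refer to $f$ uniform in $F$, together with any randomness that we introduce.

Fix a budget $m\le n$. An *algorithm* assigns a next point, not yet visited, to each sequence of fewer than $m$ values that can occur in $F$. Its *sample* $a(f)$ is the sequence of $m$ values it sees on $f$. We use the following known result.

**NFL theorem [8].** If $F$ is c.u.p., the distribution of $a(f)$ is the same for all algorithms $a$.

A *comparative metric* is a real function on pairs of samples with $\Psi(v,w)=-\Psi(w,v)$. These are the well-behaved metrics of [1]. Put

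$$M(a,b)=\frac1{|F|}\sum_{f\in F}\Psi(a(f),b(f)).$$

We say that $a$ *outperforms* $b$ if $M(a,b)>0$, and that $\Psi$ *obeys NFL* if $M$ is identically zero.

The *region* $D(v)$ of a sequence $v$ is the set of values in $Y$ weakly dominated by some entry of $v$. Its maximal elements form its *front*, and the front determines the region. A *front metric* has the form $\Psi(v,w)=\psi(D(v),D(w))$. Two kinds are of particular interest.

- The *coverage metric* is $\psi(S,T)=C(S,T)-C(T,S)$, where $C(S,T)$ is the fraction of the front of $T$ that lies in $S$ [13].
- A *verdict metric* is any front metric with $\psi(T,S)=1$ whenever $S\subsetneq T$. One example scores dominance between fronts and treats incomparable fronts as tied. Another is the sign of the hypervolume difference, with reference point below all of $Y$ in every coordinate.

A region is *attained on* $f$ if it is the region of the values of $f$ at some $m$ distinct points. Let $\mathcal D$ be the set of regions attained on members of $F$. A front metric is *additive* if there is an absolute metric $\Phi$ with $\psi(S,T)=\Phi(S)-\Phi(T)$ for all $S,T\in\mathcal D$.

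Call $F$ *rich* if, for all $U,W\in\mathcal D$, the regions $U$, $W$ and $Y$ are attained on a common problem in $F$. For $m\ge d$ the following spaces are rich:

- $\Pi$, and more generally the set of rearrangements of any function onto $Y$;
- the space $Y^X$ of all problems, if $n\ge3m$;
- the space of all problems with a given Pareto front, if $n\ge3m$, where $Y$ is taken to be the region of that front.

In the first case every problem attains the same regions. In the other two, place samples for $U$, $W$ and $Y$ on disjoint sets of points.

Our first lemma shows that advantages come in both directions.

**Lemma 1.** For any comparative metric and any $a$, the mean of $M(a,b)$ over all algorithms $b$ is zero. Hence, if $M(a,b)$ is not constant in $b$, then $a$ outperforms some algorithm and is outperformed by another.

**Proof of Lemma 1:**
The set $F$ is a disjoint union of orbits under permutations of $X$, so we may assume that it is one orbit. A uniformly random $b$ is obtained by choosing each next point uniformly among those not yet visited. On a fixed $f$ it visits a uniformly random sequence of $m$ distinct points, so the distribution of its sample is the same for every $f$ in the orbit. Thus $b(f)$ is independent of $a(f)$. By NFL the two have the same distribution, and antisymmetry gives mean zero. ∎

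The second lemma isolates the part of a front metric that NFL does not control.

**Lemma 2.** Suppose that $Y\in\mathcal D$. For each front metric there is an antisymmetric function $c$ on $\mathcal D\times\mathcal D$, zero whenever an argument is $Y$, such that

$$M(a,b)=\sum_{U,W\in\mathcal D}c(U,W)\,\Pr\big[D(a(f))\subseteq U,\ D(b(f))\subseteq W\big].\tag{1}$$

If the metric is not additive, then $c$ is not identically zero.

**Proof of Lemma 2:**
Put $\psi^\circ(S,T)=\psi(S,T)-\psi(S,Y)+\psi(T,Y)$. This is antisymmetric and vanishes when an argument is $Y$. By NFL it gives the same $M$ as $\psi$. If it vanishes identically, then $\psi$ is additive.

The equations

$$\psi^\circ(S,T)=\sum_{U\supseteq S,\ W\supseteq T}c(U,W)$$

are triangular with respect to inclusion, so they have a unique solution $c$. Uniqueness makes $c$ antisymmetric. The equations with $T=Y$ give $c(\cdot,Y)=0$. Taking expectations gives (1). ∎

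## 4 No Free Lunch for Comparative Metrics

An additive metric, such as the difference of two hypervolumes, plainly obeys NFL. We now prove a converse. The idea is to alter the last step of each of two algorithms, after just one history each, so as to isolate a single term of (1).

**Theorem 1 (Classification of Front Metrics).** Let $F$ be c.u.p. and rich, and let $m>d$. A front metric obeys NFL over $F$ if and only if it is additive.

**Proof of Theorem 1:**
An additive metric obeys NFL because $\Phi(D(a(f)))$ has the same mean for all $a$.

Suppose that the metric is not additive. Choose $(U,W)$ with $c(U,W)\ne0$, maximal under inclusion in both coordinates. Then $U\ne W$, and neither is $Y$. Let $f^*\in F$ attain $U$, $W$ and $Y$.

Take $m$ points whose values under $f^*$ have region $U$. The front has at most $d<m$ elements, so we can discard one point and keep a set $P$ of $m-1$ points with the same region. Outside $P$ there is a point with value in $U$, namely the discarded one. There is also a point with value outside $U$, since $f^*$ attains $Y$. Construct $P'$ from $W$ in the same way.

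The sets $P$ and $P'$ are distinct and of equal size, so there are $x\in P'\setminus P$ and $x'\in P\setminus P'$. Write $1_U$ for the indicator of $U$. By the previous paragraph we can choose $z\notin P$ and $z'\notin P'$ with

$$1_U(f^*(z))\ne1_U(f^*(x)),\qquad 1_W(f^*(z'))\ne1_W(f^*(x')).\tag{2}$$

Let $a_0$ visit $P$ in a fixed order and then $x$. Let $a_1$ do the same, except that it finishes at $z$ if the values on $P$ agree with $f^*$. Define $b_0$ and $b_1$ likewise from $P'$, $x'$ and $z'$. Consider

$$\Delta=M(a_0,b_0)-M(a_1,b_0)-M(a_0,b_1)+M(a_1,b_1).$$

The four contributions of a problem cancel outside the event $G$ that $f=f^*$ on $P\cup P'$. On $G$, a term $(U',W')$ of (1) can contribute only if $U'\supseteq U$ and $W'\supseteq W$. Maximality leaves one term:

$$\Delta=c(U,W)\,\mathbb E\Big[1_G\,\big(1_U(f(x))-1_U(f(z))\big)\big(1_W(f(x'))-1_W(f(z'))\big)\Big].$$

On $G$ the values $f(x)$ and $f(x')$ are fixed. Each of the two differences is therefore either always nonnegative or always nonpositive on $G$. By (2), both are nonzero at $f^*$. Hence $\Delta\ne0$, and one of the four pairs is not tied. ∎

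In particular, a front metric defined on all regions of $Y$ obeys NFL for all search spaces, budgets and c.u.p. sets exactly when it is additive. For necessity take $F=Y^X$, $m=d+1$ and $n=3m$, so that every region is attained.

The condition $m>d$ cannot be weakened to $m\ge d$, for any $d$. Take the permutation space on

$$Y=\{(j+5i,\ j-5i):1\le i\le m,\ 1\le j\le4\}.$$

This set consists of $m$ mutually incomparable chains, so $d=m$. Name the values in chain $i$ as $g_i,g_i',h_i,h_i'$. If $v$ contains exactly one of $g_i,g_i'$ for every $i$, let $\chi(v)$ be $1$ or $-1$ as the number of primed entries is even or odd. Otherwise let $\chi(v)=0$. Define $\eta$ in the same way from the pairs $h_i,h_i'$. Both depend only on the front. Set

$$\Psi(v,w)=\chi(v)\eta(w)-\eta(v)\chi(w).\tag{3}$$

If $\chi(v)=1$, $\chi(v')=-1$ and $\eta(w)=1$, then $\Psi(v,v')=0$ but $\Psi(v,w)\ne\Psi(v',w)$. So $\Psi$ is not additive.

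Now take any $a$ and $b$. Whenever $\chi(a(f))\eta(b(f))\ne0$, exchange in $f$ the last value seen by $a$ with the other member of its pair. This changes neither the points visited by $a$ nor the run of $b$, and it reverses the sign of the product. The exchange is an involution, so the product has mean zero. The same holds with $a$ and $b$ interchanged, and so $\Psi$ obeys NFL.

## 5 Free Leftovers for Every Algorithm

Theorem 1 supplies one pair of algorithms that is not tied. The Free Leftovers theorem supplies a companion for every algorithm, and we now obtain that conclusion with the metric fixed beforehand. The companion follows the given algorithm along one history and departs from it two steps before the end.

**Theorem 2 (Free Leftovers under a Fixed Metric).** Every algorithm outperforms some algorithm, and is outperformed by another, in each of the following cases.

(a) $Y$ is totally ordered, $F$ is c.u.p. and rich, $m\ge3$, and $\Psi$ is any front metric that is not additive.

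(b) $F=\Pi$, $d+2\le m\le n-2$, and $\Psi$ is the coverage metric or any verdict metric.

**Proof of Theorem 2:**
Fix $a$. By Lemma 1 it suffices to find $b_0,b_1$ with $M(a,b_0)\ne M(a,b_1)$.

*Case (a).* The regions form a chain. Let $W$ be the largest region with $c(\cdot,W)$ not identically zero, and let $U$ be the largest with $c(U,W)\ne0$. Lemma 2 gives $W\ne Y$, and antisymmetry gives $U\subsetneq W$.

Take $f^*$ attaining $U$, $W$ and $Y$. Rearranging it, we may assume that $a$ sees $\max U$ first and sees only values in $U$. Let $x_1,\dots,x_m$ be the points it visits on $f^*$. Choose $x$ and $z$ with $f^*(x)=\max W$ and $f^*(z)=\max Y$. They are distinct and are not among the $x_i$.

Let $G$ be the event that $f$ agrees with $f^*$ on $x_1,\dots,x_{m-2},x$. Let $b_0$ visit $x_1,\dots,x_{m-2},x,x_{m-1}$. Let $b_1$ do the same, except that on $G$ it finishes at $z$.

On $G$, the region of $a$ contains $U$ because $m-2\ge1$, and the regions of $b_0$ and $b_1$ contain $W$. So only the term $(U,W)$ of (1) contributes to the difference. Also $a$ visits $x_{m-1}$ on $G$, so $D(a(f))\subseteq U$ implies $f(x_{m-1})\in W$. Therefore

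$$M(a,b_0)-M(a,b_1)=c(U,W)\,\Pr\big[G,\ D(a(f))\subseteq U,\ f(z)\notin W\big].$$

This is nonzero, since the event contains $f^*$.

*Case (b).* Let $p$ be maximal in $Y$, and let $p'$ be maximal in $W=Y\setminus\{p\}$. Put $U=Y\setminus\{p,p'\}$, and let $U^+$ be the region generated by $U$ and $p$. If $p'<p$, then $U^+=Y$. Otherwise $p'$ is maximal in $Y$, and $U^+=Y\setminus\{p'\}$. All of these regions are attained, since each has at least $m$ elements and a front of at most $m-2$.

Choose a sequence $V$ of $m-2$ distinct values with region $U$. Let $x_1,\dots,x_{m-1}$ be the first $m-1$ points visited by $a$ when its sample begins with $V$. Choose distinct $x,z$ uniformly from the other $N=n-m+1\ge3$ points. Let $G$ be the event that $f$ has the values $V$ on $x_1,\dots,x_{m-2}$ and that $f(x)=p'$. Define $b_0,b_1$ from these points and this event as in case (a).

On $G$, the region of either companion is $Y$ if its last value is $p$, and $W$ otherwise. Writing $\delta(S)=\psi(S,Y)-\psi(S,W)$, we have

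$$M(a,b_1)-M(a,b_0)=\mathbb E\Big[1_G\,\delta(D(a(f)))\,\big(1_{f(z)=p}-1_{f(x_{m-1})=p}\big)\Big].$$

We average this over $x,z$. Each of the events $G\cap\{f(z)=p\}$ and $G\cap\{f(x_{m-1})=p\}$ has probability $(n-m)!/n!$. Given either event and the first $m-1$ values of $a$, the pair $(x,z)$ is still uniform. So the last point of $a$ equals each of $x$ and $z$ with probability $1/N$.

On the first event, the region of $a$ is $W$, $U^+$ or $U$ as its last point is $x$, $z$ or neither. On the second, it is $Y$ if the last point is $x$, and $U^+$ otherwise. The two conditional means of $\delta$ are thus

$$\frac{\delta(W)+\delta(U^+)+(N-2)\delta(U)}N\qquad\text{and}\qquad\frac{\delta(Y)+(N-1)\delta(U^+)}N.$$

Since $\delta(W)=\delta(Y)$, the mean of $M(a,b_1)-M(a,b_0)$ is a positive multiple of

$$K(p,p')=\delta(U)-\delta(U^+)=\psi(U^+,W)+\psi(Y,U^+)+\psi(W,U)-\psi(Y,U).$$

It remains to choose $p,p'$ with $K\ne0$.

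For a verdict metric, $K=1$ if $p'<p$. Otherwise $K(p,p')=1+\psi(Y\setminus\{p'\},Y\setminus\{p\})$. Then $K(p,p')+K(p',p)=2$, and one of the two orders serves.

For coverage, let the front of $Y$ have $k$ elements. When $S\subseteq T$, the number $\psi(T,S)$ is the fraction of the front of $T$ that lies outside $S$. If we can choose $p'<p$, then $\psi(Y,W)=\psi(Y,U)=1/k$, and $K=\psi(W,U)>0$. If we cannot, then deleting a maximal element of $Y$ never exposes a new one. In that case $k\ge2$, and the fronts of $W$ and $U^+$ each have $k-1$ elements, of which $k-2$ lie in the other region. Hence $\psi(U^+,W)=0$, and

$$K=\frac1k+\frac1{k-1}-\frac2k>0.\qquad∎$$

With one objective, a rich space and $m\ge3$, a front metric therefore gives leftovers either to no algorithm or to all of them. With several objectives there are intermediate cases, so some restriction on the metric in (b) is necessary.

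To see this, take $F=\Pi$ with $d<m\le n-3$, and suppose that $Y$ has four maximal values $g,g',h,h'$. Let $\chi(v)$ be $1$ if $g$ is the only one of the four in $v$, $-1$ if $g'$ is the only one, and $0$ otherwise. Define $\eta$ likewise from $h,h'$. As before, (3) is a front metric and is not additive, so by Theorem 1 it violates NFL. Yet an algorithm $a$ that visits a fixed set of points ties with every $b$. Exchanging $g$ and $g'$ shows that the first product in (3) has mean zero, and exchanging $h$ and $h'$ does so for the second.

## 6 The Size of the Leftovers

Rank $Y$ by any total order that extends dominance, such as the lexicographic order. With one objective this is the usual order. The *win metric* is $1$, $0$ or $-1$ as the best value of $v$ ranks above, equal to or below the best value of $w$. So $M(a,b)$ is the fraction of problems that $a$ wins, less the fraction that it loses.

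A small example shows the mechanism. Let $X=Y=\{1,2,3,4\}$ and $m=2$, and let $a$ visit points 1 and 2. Algorithm $b$ starts at point 3. If the value is poor ($f(3)\le2$), it copies $a$ by visiting point 1. Otherwise it explores point 4. Table 1 shows that $M(a,b)=1/12$.

**Table 1:** Outcomes for $a$ on the 24 permutation problems of the example

| $f(3)$ | 1 | 2 | 3 | 4 | Total |
|---|---|---|---|---|---|
| Wins | 3 | 3 | 4 | 0 | 10 |
| Ties | 3 | 3 | 0 | 0 | 6 |
| Losses | 0 | 0 | 2 | 6 | 8 |

The same choice between copying and exploring, made halfway through the run, works against every algorithm.

**Theorem 3 (Size of the Leftovers).** Let $F=\Pi$ and $2\le m\le n-2$, use the win metric, and put

$$q=\frac{(n-m)(n-m-1)}{n(n-1)}.$$

(a) For every $a$ there are $b$ and $b'$ with $M(a,b)\ge q/24$ and $M(b',a)\ge q/24$.

(b) For all $a$ and $b$, $|M(a,b)|\le q$.

(c) The guaranteed margin $\Lambda=\min_a\max_bM(a,b)$ satisfies

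$$\frac{\lfloor m^2/4\rfloor}{n(n-1)}\ \le\ \frac\Lambda q\ \le\ \frac{n-m}{4(n-m-1)}+\frac{n-m-2}{n-2}.$$

In particular, $\Lambda/q\to1/4$ when $m/n\to1$ and $n-m\to\infty$.

**Proof of Theorem 3:**
We construct randomised companions, and fix their random choices at the end.

*The companions.* Put $r=\lfloor m/2\rfloor$ and $s=m-r$. Choose a uniformly random ordering of $X$ and a random integer $J\in\{0,\dots,n\}$, independently of each other and of $f$. Call the $J$ best values of $Y$ *good*. A companion first visits the first $r$ points of the ordering, and then does one of two things.

- It *explores*, by visiting the next $s$ points of the ordering.
- It *copies*, by simulating $a$ from the start, reusing known values, until it has evaluated $s$ new points. This is possible because at most $r$ of the $m$ points of $a$ have already been evaluated.

Let $\Gamma$ be the event that none of the first $r$ values is good. Companion $b$ copies on $\Gamma$ and explores otherwise. Companion $b'$ does the opposite.

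*An exact formula.* Let $v=a(f)$, and let $u$ be the sequence of values at the first $m$ points of the ordering. By NFL, $v$ is a uniform sequence of $m$ distinct values. So is $u$, even given $f$, and hence $u$ and $v$ are independent.

Let $A$ be the set of entries of $v$. Put $R=\{u_1,\dots,u_r\}$ and $S=\{u_{r+1},\dots,u_m\}$. Exploring gives the set of values $B_e=R\cup S$. Copying gives the set $B_c$ consisting of $R$ and the first $s$ entries of $v$ outside $R$. For either set $B$, let $\sigma(B)\in\{1,0,-1\}$ be the score of $A$ against it.

Condition on the *pattern*, meaning the set of pairs $(i,j)$ with $v_i=u_j$. Identifying equal entries leaves a fixed set of *slots*, which receive distinct values uniformly at random. Each of $A,R,S,B_e,B_c$ is now a fixed set of slots. The best value in $A\cup B$ is equally likely to occupy any of its slots, and $|A\setminus B|=|B\setminus A|$. Thus

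$$\mathbb E\,\sigma(B_e)=\mathbb E\,\sigma(B_c)=0.\tag{4}$$

For $1\le z\le n-r$, define $\gamma(z)$ by letting $z\gamma(z)$ be the probability that, in a uniform sequence of $r+z$ distinct values, none of the first $r$ is good and at least one of the rest is good. We claim that

$$\mathbb E[\sigma(B)1_\Gamma\mid\text{pattern}]=|R\setminus A|\;\gamma(|A\cup B|-r).\tag{5}$$

Split $\Gamma$ into two parts. The part on which $A\cup B$ has no good value is invariant under permuting the values among the slots of $A\cup B$, so it contributes zero. On the other part, the best value lies in one of the $z=|A\cup B|-r$ slots outside $R$. This part has probability $z\gamma(z)$, and is invariant under permuting the values among those $z$ slots. Of these slots, $|A\setminus B|$ give a win and $|B\setminus A|-|R\setminus A|$ give a loss. The mean score there is $|R\setminus A|/z$, which proves (5).

Put $L=|A\setminus R|$ and $\ell=|S\setminus A|$, so that $1\le L\le m$ and $0\le\ell\le s$. The argument of $\gamma$ in (5) is $L$ for $B_c$, and $L+\ell$ for $B_e$. By (4) and (5),

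$$\mathbb E\,M(a,b)=-\mathbb E\,M(a,b')=\mathbb E\big[\,|R\setminus A|\,(\gamma(L)-\gamma(L+\ell))\,\big].\tag{6}$$

Any two distinct entries of $u$ both avoid $A$ with probability $q$, so

$$\mathbb E\big[\,|R\setminus A|\,\ell\,\big]=rsq.\tag{7}$$

*Part (a).* Let $\lambda=2^{-1/r}$, and let $J$ be binomial with parameters $n$ and $1-\lambda$. The entries of a uniform sequence of distinct values are then good independently, each with probability $1-\lambda$. Hence

$$\gamma(z)=\frac{\lambda^r(1-\lambda^z)}z=\frac12\int_\lambda^1t^{z-1}\,dt.$$

For $0<t\le1$ we have $t^{L-1}\ge t^{m-1}$, and concavity in $\ell$ gives $1-t^\ell\ge(\ell/s)(1-t^s)$. Therefore

$$\gamma(L)-\gamma(L+\ell)\ge\frac{\ell}{2s}\int_\lambda^1t^{m-1}(1-t^s)\,dt.$$

Insert this in (6), use (7), and substitute $\tau=t^r$. With $\kappa=s/r\in[1,2]$ we obtain

$$\mathbb E\,M(a,b)\ge\frac q2\,I(\kappa),\qquad I(\kappa)=\int_{1/2}^1(\tau^\kappa-\tau^{2\kappa})\,d\tau.$$

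Since $\tau^\kappa\ge1/4$ in this range,

$$I''(\kappa)=\int_{1/2}^1(\ln\tau)^2\,\tau^\kappa(1-4\tau^\kappa)\,d\tau\le0.$$

Also $I(1)=1/12$ and $I(2)=47/480>1/12$. So $I(\kappa)\ge1/12$, and (6) is at least $q/24$. Fixing the ordering and $J$ suitably, separately for $b$ and $b'$, gives the required deterministic algorithms.

*Part (b).* Let $\alpha$ and $\beta$ be the ranks of the best values found by $a$ and $b$, with rank 1 the best. By NFL, $\Pr[\alpha=1<\beta]=\Pr[\beta=1<\alpha]$. Hence

$$M(a,b)=\Pr[2\le\alpha<\beta]-\Pr[2\le\beta<\alpha].\tag{8}$$

Each term is at most $\Pr[\alpha\ge3]=\Pr[\beta\ge3]=q$.

*Part (c).* For the lower bound take $J=2$. Counting the positions of the two good values gives

$$\gamma(z)=\frac{2(n-r)-1-z}{n(n-1)}.$$

By (6) and (7), $\mathbb E\,M(a,b)=rsq/(n(n-1))$, and $rs=\lfloor m^2/4\rfloor$. Again we fix the ordering.

For the upper bound let $a$ visit a fixed set of points, let $b$ be arbitrary, and put $e=n-m$. By (8),

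$$M(a,b)\le\Pr[\alpha=2,\ \beta\ge3]+\Pr[\beta\ge4].$$

The last term is $q(e-2)/(n-2)$. Given any sample of $b$ with $\beta\ge3$, the two best values occupy a uniform ordered pair of the $e$ points that $b$ left unvisited. If $a$ visits $i$ of these points, then $\alpha=2$ has conditional probability

$$\frac{i(e-i)}{e(e-1)}\le\frac e{4(e-1)}.$$

Multiplying by $\Pr[\beta\ge3]=q$ completes the proof. ∎

The range of budgets is exact. For $m\ge n-1$ the argument of (b) shows that all pairs tie under the win metric. For $m=1$ the two samples are exchangeable, so all pairs tie under every metric.

When $m\ge2$ and $m/n\to0$, we have $q\to1$. Every algorithm then has a net winning margin of over four per cent of all problems against a suitable companion.

## 7 The Proportion of Algorithms Outperformed

For a fixed metric, antisymmetry implies that the average algorithm outperforms at most half of all algorithms. In [1] the metric may depend on both algorithms. We show that dependence on the first alone is enough to make nearly every algorithm a companion.

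**Theorem 4 (Free Leftovers against Almost All Algorithms).** Let $F=\Pi$ and $m\ge4$. For every $a$ there is a comparative metric, with values in $\{-1,0,1\}$, under which $a$ outperforms a proportion at least $1-8/n$ of all algorithms.

**Proof of Theorem 4:**
Let $x_1$ be the first point of $a$. Each of the $n(n-1)(n-2)$ initial triples of values leads $a$ to one of $n-1$ possible fourth points. So some point $x^*$ is its fourth point after each triple in a set $H$ with $|H|\ge n(n-2)$.

Let $\theta(v,w)=1$ if $(v_1,v_2,v_3)\in H$ and $v_4=w_1$, and let $\theta(v,w)=0$ otherwise. Put $\Psi(v,w)=\theta(w,v)-\theta(v,w)$.

If $b$ does not start at $x^*$, then $\theta(a(f),b(f))=0$ for every bijection $f$. If also some triple in $H$ leads $b$ to $x_1$ as its fourth point, then $\theta(b(f),a(f))=1$ on the problems where $b$ sees that triple first. These two conditions therefore give $M(a,b)>0$.

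Choose $b$ uniformly. It starts at $x^*$ with probability $1/n$. Call a triple in $H$ *blocked* if $x_1$ is among the first three points that $b$ visits while seeing it. Each triple is blocked with probability $3/n$. By Markov's inequality, at least half of $H$ is blocked with probability at most $6/n$.

Given all of $b$'s choices for its first three steps, the unblocked triples lead to $x_1$ independently, each with probability $1/(n-3)$. If more than half of $H$ is unblocked, the probability that none does so is at most

$$\exp\Big(-\frac{n(n-2)}{2(n-3)}\Big)\le\exp(-n/2)\le\frac1n.$$

The three failure probabilities sum to at most $8/n$. ∎

By Lemma 1, some of the remaining algorithms must outperform $a$ under the same metric.

## 8 Concluding Summary

Free leftovers occur under ordinary metrics. On a rich space with $m>d$, every front metric produces them unless it is a difference of absolute metrics. On a permutation space with $d+2\le m\le n-2$, for example, all algorithms have the same mean hypervolume, yet each wins more hypervolume comparisons than it loses against some companion. For wins on the best value found, with $2\le m\le n-2$, the guaranteed margin lies between $q/24$ and $q$. Each algorithm is also beaten by another, so a favourable head-to-head record need not indicate better search, even when it covers every problem in the space.

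Three questions remain open here. The first is to classify front metrics when $m\le d$, where section 4 shows that additivity is no longer the criterion. The second is to find the asymptotic value of $\Lambda/q$ when $m/n$ stays below 1. The third is to find the proportion of algorithms outperformed under a standard metric, since the metric of Theorem 4 depends on the algorithm and on the order of its sample.
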